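\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\PCal}{\mathrm{PCal}}
\newcommand{\KLCal}{\mathrm{KLCal}}
\newcommand{\PKL}{\mathrm{PKLCal}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\allowdisplaybreaks

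\title{Tight Rates for Local Calibration in Non-Stationary Environments,\\ and the Price of Beating $T^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a changing environment, a forecaster should be calibrated over each stretch of time as well as over its whole history. We determine, up to logarithmic factors, the best $\ell_2$ and KL calibration error attainable under this requirement. For a window $I$ of the $T$ rounds, let $W_I$ be its number of stationary segments and $C_I$ the $\ell_1$ deviation of its mean outcomes from a constant. We give one forecaster, running in $\order(\log^2T)$ time per round, that on all windows simultaneously has $\ell_2$ and KL error $\otil(\min\{W_I,(1+C_I)^{1/3}\})$ and $\ell_1$ error $\otil(\min\{\sqrt{W_I|I|},\sqrt{|I|}+(|I|C_I)^{1/3}\})$. \citet{liu} obtained bounds of this form for the single window $[1,T]$ and asked for lower bounds. We prove that the $\ell_2$ and KL rates are optimal for the worst window at every level of non-stationarity. In particular, the adversarial rate is $\widetilde\Theta(T^{1/3})$. We also prove that for every forecaster, the worst-case $\ell_1$ error and the worst-window $\ell_2$ error have product $\Omega(T/\log T)$. Thus the classical $\ell_1$ rate $T^{2/3}$ is optimal among forecasters with optimal local $\ell_2$ error. Every algorithm with a smaller $\ell_1$ exponent must have polynomially large $\ell_2$ error even on some window whose outcomes are i.i.d.
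\end{abstract}

\section{Introduction}

A probability forecast is useful when it can be taken at face value: the event should happen on about a $p$ fraction of the rounds on which $p$ is announced. \citet{fv} showed that a randomized forecaster can achieve this property, called calibration, on every binary sequence. The classical rates after $T$ rounds are $\order(T^{2/3})$ for the $\ell_1$ calibration error $\Cal_1$ and $\otil(T^{1/3})$ for the $\ell_2$ calibration error $\Cal_2$ \citep{fh,fishelson}.

Two recent lines of work improve on these rates. The first exploits benign environments. \citet{liu} achieve $\Cal_2=\otil(\min\{W,(1+C)^{1/3}\})$ and $\Cal_1=\otil(\min\{\sqrt{WT},\sqrt T+(TC)^{1/3}\})$ when the mean outcomes form $W$ stationary segments and deviate from a constant by $C$ in total, and they leave the optimality of these bounds open. The second improves the worst case of $\Cal_1$ by making deliberately biased forecasts that cancel earlier errors \citep{dagan}. The optimal exponent is now known to lie between $0.58008$ and $0.60791$ \citep{noarov}.

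Both lines measure error from the first round on. When the environment changes, such a measure can hide a great deal. If the outcomes are all $1$ during the first half of the rounds and all $0$ during the second, the constant forecast $1/2$ is perfectly calibrated, yet it misleads anyone who uses it during only one half. Online learning addresses this problem by requiring a guarantee on every window of consecutive rounds \citep{hs,daniely}. We therefore ask: \textit{how well can a forecaster be calibrated on all windows at once, as a function of the non-stationarity inside each window?}

\paragraph{Contributions.}
We answer this question for $\ell_2$ and KL calibration with matching upper and lower bounds, and we determine the best $\ell_1$ error that is compatible with the answer. Table~\ref{tab} gives an overview.

\begin{itemize}[leftmargin=*]
\item We prove (Section~\ref{sec:lower}) that for all $W$ and $C$, every forecaster has expected $\ell_2$ error $\widetilde\Omega(\min\{W,(1+C)^{1/3}\})$ on some window of some oblivious environment with these parameters. Without restrictions on the environment, the bound is $\widetilde\Omega(T^{1/3})$. The proof does not use the sign-preservation game on which the known $\ell_1$ lower bounds above $\sqrt T$ are based.

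\item The same argument shows that beating $T^{2/3}$ has a price. A forecaster with $\ell_1$ error $T^{2/3-\epsilon}$ has $\ell_2$ error $\widetilde\Omega(T^{1/3+\epsilon})$ on some window, and $\widetilde\Omega(T^{3\epsilon})$ on some window with i.i.d.\ outcomes. Conversely, a forecaster with polylogarithmic $\ell_2$ error on i.i.d.\ windows cannot improve the $\ell_1$ bound of \citet{liu} by more than logarithmic factors, for any $W$ or $C$.

\item We give (Section~\ref{sec:kl}) a forecaster that matches the lower bound on all windows at once, against adaptive adversaries. It does so for $\Cal_2$, for KL calibration, and for their pseudo versions. Its only input is $T$, and it takes $\order(\log^2T)$ time per round. The guarantee holds with a squared deviation $H_I\le C_I$ in place of $C_I$, so it can be polynomially smaller than that of \citet{liu} even for $I=[T]$.

\item The same forecaster attains the $\ell_1$ bound of \citet{liu} on every window (Section~\ref{sec:l1}). By the second item, this is optimal given its $\ell_2$ guarantee.
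\end{itemize}

\begin{table}[t]
\centering
\small
\caption{Calibration error over the whole horizon and on windows. Here $W=W_{[T]}$, $C=C_{[T]}$, and $H_I\le C_I\le|I|$. The second row follows from $\Cal_1\le\sqrt{T\Cal_2}$. The last row applies to forecasters with polylogarithmic $\ell_2$ error on i.i.d.\ windows.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Metric & Reference & Bound & Scope\\
\midrule
$\Cal_2$, $\PKL$ & \citet{liu} & $\otil(\min\{W,(1+C)^{1/3}\})$ & $[T]$\\
$\Cal_2$ & \citet{noarov} & $\Omega(T^{0.16})$ & $[T]$\\
$\Cal_2$, $\KLCal$, $\PKL$ & Theorem~\ref{thm:kl} & $\otil(\min\{W_I,(1+H_I)^{1/3}\})$ & every window\\
$\Cal_2$, $\KLCal$, $\PKL$ & Theorem~\ref{thm:lower2} & $\widetilde\Omega(\min\{W,(1+C)^{1/3}\})$ & worst window\\
\midrule
$\Cal_1$ & \citet{liu} & $\otil(\min\{\sqrt{WT},\sqrt T+(TC)^{1/3}\})$ & $[T]$\\
$\Cal_1$ & \citet{noarov} & $\order(T^{0.608})$ and $\Omega(T^{0.58})$ & $[T]$\\
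$\Cal_1$ & Theorem~\ref{thm:l1} & $\otil(\min\{\sqrt{W_I|I|},\sqrt{|I|}+(|I|C_I)^{1/3}\})$ & every window\\
$\Cal_1$ & Theorem~\ref{thm:price} & $\widetilde\Omega(\min\{\sqrt{WT},\sqrt T+(TC)^{1/3}\})$ & $[T]$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest works are \citet{liu} and \citet{huang}. From the former we take the non-stationarity measures and two ideas: cells that grow geometrically away from a focal point, and a bound on the usage of a forecast in terms of its distance from a reference value. The latter obtains the same $\ell_1$ rates by splitting a cell of width $\lambda$ after about $\lambda^{-2}$ uses, a time scale that we also use. Its analysis controls the bias of each individual cell on time intervals. Its grid is only ever refined, however, and its error bounds concern the whole horizon. Interval guarantees for a fixed collection of bins appear in \citet{lee}, \citet{haghtalab}, and \citet{kaur}. Our difficulty is that no single resolution suits both short and long windows.

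For the whole-horizon $\ell_1$ error, \citet{qv} used piecewise stationary adversaries and identified the cancellation of past errors as the obstacle to lower bounds. \citet{dagan} turned cancellation into an upper bound, which was developed further by \citet{zhang}, \citet{dai}, \citet{chen}, and \citet{noarov}. Tight lower bounds of order $T^{2/3}$ or $T^{1/3}$ are known for problems with side information, namely multicalibration \citep{collina}, recalibration \citep{hty}, and swap-agnostic learning \citep{okoroafor}. Our lower bounds involve no contexts or hints.

Several components of our algorithm are known. Forecasting outside a cell in order to steer a residual goes back to \citet{dagan}, and \citet{chen} uses it to control observed residuals up to $\otil(1/\lambda)$. Mixing two neighboring cells is due to \citet{foster}; see also \citet{hlss}. \citet{hsw} use bins of many scales at once. KL calibration and its arcsine discretization are from \citet{lss}. Our test statistics are of Shiryaev--Roberts type \citep{shin}. The new component is a hierarchy of rarely updated switches, which keeps the number of distinct forecasts small on all windows at once.

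\section{Preliminaries}

\textbf{Notations.} Let $T\ge4$ and $[T]=\{1,\dots,T\}$. A \textit{window} is a nonempty set $I\subseteq[T]$ of consecutive rounds. We write $\KL(p,q)$ for the KL divergence between $\Ber(p)$ and $\Ber(q)$. For a failure probability $\delta\in(0,1)$, let $\iota=10\ln(T/\delta)$. The symbols $\order$ and $\Omega$ hide absolute constants. A tilde also hides a fixed power of $\iota$, or of $\log T$ in statements about expectations.

\paragraph{Problem setup.}
Let $\calF_t$ be the history of the first $t$ rounds, including the forecaster's coins. In round $t$ the forecaster draws $p_t\in[0,1]$ from a distribution $\calP_t$, and then observes $y_t\sim\Ber(q_t)$. Both $\calP_t$ and the hidden mean $q_t$ are $\calF_{t-1}$-measurable. Given $\calF_{t-1}$, the outcome is independent of the forecaster's draw. Our upper bounds hold for all such adaptive adversaries. Our lower bounds use \textit{fixed sequences} $q\in[0,1]^T$.

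The count and the residual of a value $p$ on a window $I$ are $n_I(p)=\sum_{t\in I}\Ind{p_t=p}$ and $R_I(p)=\sum_{t\in I}\Ind{p_t=p}(y_t-p)$. Summing over values with positive count, define
\[
\Cal_1(I)=\sum_p|R_I(p)|,\qquad
\Cal_2(I)=\sum_p\frac{R_I(p)^2}{n_I(p)},\qquad
\KLCal(I)=\sum_p n_I(p)\,\KL\Big(p+\frac{R_I(p)}{n_I(p)},\,p\Big).
\]
The last two are the swap regrets on $I$ for the squared loss and the log loss. For finitely supported $\calP_t$, the pseudo versions $\PCal_1$, $\PCal_2$, $\PKL$ replace $\Ind{p_t=p}$ by $\calP_t(p)$. The Cauchy--Schwarz and Pinsker inequalities give
\begin{equation}\label{eq:compare}
\Cal_1(I)\le\sqrt{|I|\,\Cal_2(I)},\qquad 2\,\Cal_2(I)\le\KLCal(I),
\end{equation}
and likewise for the pseudo versions. By Jensen's inequality all these measures are \textit{subadditive}: dividing the uses of a value into groups and scoring each group separately cannot decrease the error.

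\paragraph{Non-stationarity measures.}
Let $\psi(x)=\sin^2(\pi x/2)$, an increasing bijection of $[0,1]$, and let $\theta=\psi^{-1}$. Let $W_I$ be the number of maximal runs of equal means $q_t$ in $I$, and let
\[
C_I=\min_{p\in[0,1]}\sum_{t\in I}|q_t-p|,\qquad H_I=\min_{x\in[0,1]}\sum_{t\in I}\big(\theta(q_t)-x\big)^2 .
\]
Then $W_{[T]}$ and $C_{[T]}$ are the measures of \citet{liu}. Lemma~\ref{lem:psi} gives $H_I\le C_I\le|I|$, and the gap can be large. For $q_t=\frac12+(-1)^tT^{-1/2}$ we have $W_{[T]}=T$ and $C_{[T]}=\Theta(\sqrt T)$, while $H_{[T]}=\order(1)$. Let $\mathcal Q(W,C)$ be the set of fixed sequences with $W_{[T]}\le W$ and $C_{[T]}\le C$.

\section{Proving $\max_I\Cal_2(I)=\widetilde\Omega(\min\{W,(1+C)^{1/3}\})$}\label{sec:lower}

All our lower bounds follow from one inequality. On $m$ stationary segments of total length $L$, estimation errors of order $\sqrt{mL}$ are unavoidable. The inequality says that these errors either remain in the final $\ell_1$ error or are cancelled at the expense of $\ell_2$ error on some window.

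\begin{theorem}\label{thm:master}
Let $L\in[T]$, $w\in(0,\frac14]$, and let $m\ge1$ be a power of two with $m^3\le4w^2L$. For every forecaster there is a sequence in $\mathcal Q(m,wL)$ on which
\[
\E\,\Cal_1([L])+\frac{32\,m\log_2m}{w}\,\max_{I\subseteq[L]}\E\,\Cal_2(I)\ \ge\ \frac{\sqrt{mL}}{32}.
\]
The same holds with $\PCal_1$ and $\PCal_2$ in place of $\Cal_1$ and $\Cal_2$.
\end{theorem}

\textbf{Proof sketch.}
The segment means visit a slightly perturbed grid in $[\frac12,\frac12+w]$ in bit-reversal order. In every aligned block of $2^j$ segments, the means are then separated by $\Omega(w2^{-j})$. Merge the segments along a binary tree. The $\ell_1$ error drops in a merge only when some value has residuals of opposite signs in the two halves. That value is at distance $\Omega(w2^{-j})$ from all means of at least one half. We charge the drop to $\order(2^j/w)$ times the $\ell_2$ error of that half, plus a share of the estimation error. There are $m2^{-j}$ merges at level $j$, so every level contributes the same factor $\order(m/w)$. Appendix~\ref{app:lower} contains the full proof and derives the next two theorems.

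\begin{theorem}\label{thm:lower2}
Let $W\in[T]$, $C\in[0,T]$, and $\Err\in\{\Cal_2,\KLCal,\PCal_2,\PKL\}$. For every forecaster there are a sequence in $\mathcal Q(W,C)$ and a window $I$ with
\[
\E\,\Err(I)=\Omega\bigg(\min\bigg\{W,\ \Big(\frac{1+C}{\log^2(2+C)}\Big)^{1/3}\bigg\}\bigg).
\]
\end{theorem}

\paragraph{The price of beating $T^{2/3}$.}
For a given forecaster, let $U_1=\sup_q\E\,\Cal_1([T])$ and $U_2=\sup_q\max_I\E\,\Cal_2(I)$, where $q$ ranges over fixed sequences. Let $\kappa\ge1$ be any number such that $\E\,\Cal_2(I)\le\kappa$ for every fixed sequence and every window $I$ on which that sequence is constant.

\begin{theorem}\label{thm:price}
Every forecaster satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $U_1U_2=\Omega(T/\log T)$.
\item For all $W\in[T]$ and $C\in[0,T]$, some sequence in $\mathcal Q(W,C)$ has
\[
\E\,\Cal_1([T])=\Omega\bigg(\min\bigg\{\sqrt{WT},\ \sqrt T+\Big(\frac{TC}{\kappa\log T}\Big)^{1/3}\bigg\}\bigg).
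\]
In particular, $U_1^3\,\kappa=\Omega(T^2/\log T)$.
\end{enumerate}
\end{theorem}

For example, take any forecaster with the optimal $\ell_1$ exponent, which is below $0.60791$ \citep{noarov}. For large $T$, it has expected $\ell_2$ error at least $T^{0.392}$ on some window and at least $T^{0.176}$ on some i.i.d.\ window. For the forecaster of the next section, these two quantities are $\otil(T^{1/3})$ and $\otil(1)$.

\section{Achieving $\KLCal(I)=\otil(\min\{W_I,(1+H_I)^{1/3}\})$ on Every Window}\label{sec:kl}

The usual analysis of a grid with $N$ points gives $\Cal_2(I)=\otil(N+|I|/N^2)$. A long window needs a fine grid to control rounding bias, while a short window can afford only a few distinct forecasts. Every round belongs to windows of both kinds. Restarting does not resolve this conflict, because a long window pays for each restart that it contains.

\paragraph{High-level idea.}
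We let coarse forecasts be reused indefinitely and prevent their rounding bias from accumulating. Each forecast value is the center of an interval and has a switch that records the sign of its residual. If the residual is positive, the value serves only a cell at the left end of its interval. Outcomes there are lower than the forecast on average, so the residual drifts back to zero. The rest of the interval is passed to a smaller node. The case of a negative residual is symmetric. Following the switches from the root partitions $[0,1]$ into $\order(\log T)$ cells. A node of length $\lambda$ needs to update its switch only once in about $\lambda^{-2}$ uses, so the fine part of this structure changes slowly and few nodes appear in any short window.

\paragraph{A hierarchy of switches.}
Let $K=2\lceil\frac12\log_2T\rceil$, and define the lengths $\lambda_{2i}=2^{-i}$ and $\lambda_{2i+1}=\frac34\cdot2^{-i}$. Then $\frac12T^{-1/2}\le\lambda_K\le T^{-1/2}$. Let $\sigma(x)=\sin(\pi x)=2\sqrt{\psi(x)(1-\psi(x))}$. Algorithm~\ref{alg} uses three kinds of objects.

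\begin{itemize}[leftmargin=*]
\item (\textbf{Nodes}) The root is $[0,1]$ and has level $0$. A node $v=[a,b]$ of level $k<K$ has two overlapping children of level $k+1$, namely $v^{-1}=[a,a+\lambda_{k+1}]$ and $v^{+1}=[b-\lambda_{k+1},b]$. Equal intervals are the same node, so a node may have more than one parent. Nodes of level $K$ are leaves. For a node $v$ with midpoint $c_v$, let $\lambda_v$ be its length, let $z_v=\psi(c_v)$ be its forecast, and let $\sigma_v=\sigma(c_v)$.

\item (\textbf{Switches and cells}) Each node has a switch $s_v\in\{\pm1\}$. The \textit{path} starts at the root and moves from $v$ to $v^{s_v}$ until it reaches a leaf. For a non-leaf $v$, the cell $J_{v,s}$ is the image under $\psi$ of the closure of $v\setminus v^s$. For a leaf, $J_{v,s}=\psi(v)$. The cells $J_{v,s_v}$ of the $K+1$ nodes on the path cover $[0,1]$ and overlap only at endpoints.

\item (\textbf{Tests}) Let $\Lambda=\{2^{-i}:0\le i\le K/2\}$. For each node $v$, signs $s,\xi\in\{\pm1\}$, and $\eta\in\Lambda$, we keep a statistic $S_{v,s,\xi,\eta}\ge0$ with multiplier
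\[
e_{v,s,\xi,\eta}(y)=\exp\Big(\eta\big(\xi y-\max_{q\in J_{v,s}}\xi q\big)-\eta^2\sigma_v^2\Big).
\]
The statistic becomes large if the outcomes served by a cell have, on some window, an average well outside that cell.
\end{itemize}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Local calibration with a hierarchy of switches}\label{alg}
\textbf{Input}: horizon $T$.\;
\textbf{Initialize}: $s_v=+1$ and $R_v=0$ for all nodes $v$, and all statistics to $0$.\;
\For{$t=1,\dots,T$}{
For each node $v$ on the current path, form the affine function
\[
g_v(q)=\sum_{\xi,\eta}(S_{v,s_v,\xi,\eta}+1)\Big(\E_{y\sim\Ber(q)}\big[e_{v,s_v,\xi,\eta}(y)\big]-1\Big).
\]
Find a distribution $P_t$ on the path with $\E_{v\sim P_t}[g_v(q)]\le0$ for all $q\in[0,1]$ (Lemma~\ref{lem:mix}).\;
Select $v_t\sim P_t$, predict $p_t=z_{v_t}$, and observe $y_t$. Write $v=v_t$.\;
For all $\xi,\eta$, set $S_{v,s_v,\xi,\eta}\gets(S_{v,s_v,\xi,\eta}+1)\,e_{v,s_v,\xi,\eta}(y_t)$.\;
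Set $R_v\gets R_v+y_t-z_v$.\;
With probability $\lambda_v^2$, \textit{refresh} $v$: set $s_v\gets+1$ if $R_v\ge0$, and $s_v\gets-1$ otherwise.\;
}
\end{algorithm}

\paragraph{Main results for $\Cal_2$ and $\KLCal$.}
The algorithm does not use $\delta$ or any measure of non-stationarity.

\begin{theorem}\label{thm:kl}
Against every adaptive adversary, Algorithm~\ref{alg} ensures that with probability at least $1-\delta$, for all windows $I$ and all $\Err\in\{\Cal_2,\KLCal,\PCal_2,\PKL\}$,
\[
\Err(I)=\order\big(\iota^5\min\{W_I,(1+H_I)^{1/3}\}\big).
\]
In particular, $\Err(I)=\otil((1+C_I)^{1/3})=\otil(|I|^{1/3})$. Each round takes $\order(\log^2T)$ operations on real numbers.
\end{theorem}

\begin{corollary}\label{cor:minimax}
For each of these four measures, and all $W\in[T]$ and $C\in[0,T]$,
\[
\inf_{\text{forecaster}}\ \sup_{q\in\mathcal Q(W,C)}\ \max_I\ \E\,\Err(I)=\widetilde\Theta\big(\min\{W,(1+C)^{1/3}\}\big).
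\]
\end{corollary}

\textbf{Proof sketch.}
For a node $v$, let $n_I(v)=\sum_{t\in I}\Ind{v_t=v}$ and $R_I(v)=\sum_{t\in I}\Ind{v_t=v}(y_t-z_v)$. Let $\calV_I$ be the set of nodes that lie on the path in at least one round of $I$. The following two lemmas hold on an event $\calE$ of probability at least $1-\delta$ (Definition~\ref{def:nice}).

\begin{lemma}\label{lem:residual}
On $\calE$, every window $I$ and node $v$ satisfy $|R_I(v)|\le17\sigma_v\sqrt{\iota\,n_I(v)}+4\iota$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
On $\calE$, every window $I$ satisfies $|\calV_I|=\order(\iota^3(1+H_I)^{1/3})$.
\end{lemma}

The first bound has the form of Bernstein's inequality for i.i.d.\ $\Ber(z_v)$ outcomes, with no rounding term. The tests alone would give an extra term of order $n_I(v)\lambda_v\sigma_v$. The switches keep $|R_v|=\order(\iota\sigma_v/\lambda_v)$ at all times, and the smaller of these two quantities is $\order(\sigma_v\sqrt{\iota n_I(v)})$.

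For the second lemma, each node refreshed during $I$ adds only $\order(K)$ nodes to $\calV_I$, however often it is refreshed. There are $\order(1/\lambda)$ nodes of length at least $\lambda$, and shorter nodes are refreshed at most about $|I|\lambda^2$ times in total. Taking $\lambda=|I|^{-1/3}$ gives $|\calV_I|=\otil(|I|^{1/3})$. To replace $|I|$ by $1+H_I$, we repeat this count separately at each distance from the best constant mean. Together, the lemmas show that there are few nodes and that each contributes $\otil(1)$ to the error. The details are in Appendix~\ref{app:kl}.

\section{Achieving $\Cal_1(I)=\otil(\sqrt{|I|}+(|I|C_I)^{1/3})$ on Every Window}\label{sec:l1}

Theorem~\ref{thm:kl} and \eqref{eq:compare} give $\Cal_1(I)=\otil(\sqrt{|I|}(1+C_I)^{1/6})$. A finer analysis of the same algorithm improves the dependence on $C_I$.

\begin{theorem}\label{thm:l1}
On the same event as in Theorem~\ref{thm:kl}, Algorithm~\ref{alg} ensures that for all windows $I$,
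\[
\Cal_1(I)=\otil\Big(\min\Big\{\sqrt{W_I|I|},\ \sqrt{|I|}+(|I|C_I)^{1/3}\Big\}\Big).
\]
\end{theorem}

\textbf{Proof sketch.}
Group the nodes by their distance $D$ from $\theta(p^\star)$, where $p^\star$ attains the minimum in $C_I$. A nearby group has few visited nodes and contributes $\otil(\sqrt{|I|}(1+D^2|I|)^{1/6})$. A distant group is rarely selected and contributes $\otil(D^{-1}+C_I^{2/3}D^{-1/3})$. The two bounds meet at $D=\max\{|I|^{-1/2},C_I/|I|\}$. See Appendix~\ref{app:l1}.

Algorithm~\ref{alg} has $\kappa=\otil(1)$, so Theorem~\ref{thm:price}(ii) matches Theorem~\ref{thm:l1} for all $W$ and $C$. It also has $U_1U_2=\otil(T)$, so it attains the product bound of Theorem~\ref{thm:price}(i).

\section{Conclusion and Future Work}

When calibration is required on every window, the optimal $\ell_2$ and KL error is $\widetilde\Theta(\min\{W,(1+C)^{1/3}\})$. The best $\ell_1$ error of a forecaster that attains these rates is $\widetilde\Theta(\min\{\sqrt{WT},\sqrt T+(TC)^{1/3}\})$. One efficient algorithm achieves both.

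Three questions remain open here. First, Theorem~\ref{thm:lower2} concerns the worst window, and it does not determine the minimax value of $\Cal_2([T])$ alone. Second, our $\ell_1$ lower bounds assume local $\ell_2$ calibration. Without that assumption, we do not know the least $\gamma$ for which $\Cal_1(I)=\otil(|I|^\gamma)$ is achievable on all windows. Third, we do not know whether the product bound is tight when $U_1$ is polynomially smaller than $T^{2/3}$. We have not tried to optimize logarithmic factors.

\begin{thebibliography}{99}\small
\bibitem[Chen(2026)]{chen} E.~Chen. Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.
\bibitem[Collina et~al.(2026)]{collina} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
\bibitem[Dagan et~al.(2025)]{dagan} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \textit{STOC}, 2025.
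\bibitem[Dai and Fishelson(2026)]{dai} E.~Dai and M.~Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.
\bibitem[Daniely et~al.(2015)]{daniely} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \textit{ICML}, 2015.
\bibitem[Fishelson et~al.(2025)]{fishelson} M.~Fishelson, R.~Kleinberg, P.~Okoroafor, R.~Paes Leme, J.~Schneider, and Y.~Teng. Full swap regret and discretized calibration. arXiv:2502.09332, 2025.
\bibitem[Foster(1999)]{foster} D.~P. Foster. A proof of calibration via Blackwell's approachability theorem. \textit{Games and Economic Behavior}, 1999.
\bibitem[Foster and Hart(2023)]{fh} D.~P. Foster and S.~Hart. ``Calibeating'': Beating forecasters at their own game. \textit{Theoretical Economics}, 2023.
\bibitem[Foster and Vohra(1998)]{fv} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \textit{Biometrika}, 1998.
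\bibitem[Haghtalab et~al.(2023)]{haghtalab} N.~Haghtalab, C.~Podimata, and K.~Yang. Calibrated Stackelberg games: Learning optimal commitments against calibrated agents. In \textit{NeurIPS}, 2023.
\bibitem[Hazan and Seshadhri(2009)]{hs} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In \textit{ICML}, 2009.
\bibitem[Hu et~al.(2025)]{hlss} L.~Hu, H.~Luo, S.~Senapati, and V.~Sharan. Efficient swap multicalibration of elicitable properties. Preprint, 2025.
\bibitem[Hu et~al.(2026a)]{hsw} L.~Hu, J.~Schneider, and Y.~Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.
\bibitem[Hu et~al.(2026b)]{hty} L.~Hu, K.~Tian, and C.~Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
\bibitem[Huang et~al.(2026)]{huang} Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.
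\bibitem[Kaur et~al.(2026)]{kaur} J.~N. Kaur, I.~Gibbs, and M.~I. Jordan. Locally adaptive multi-objective learning. arXiv:2602.14952, 2026.
\bibitem[Lee et~al.(2022)]{lee} D.~Lee, G.~Noarov, M.~Pai, and A.~Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In \textit{NeurIPS}, 2022.
\bibitem[Liu et~al.(2026)]{liu} J.~Liu, H.~Luo, and L.~J. Ratliff. Adaptive calibration in non-stationary environments. arXiv:2605.11490, 2026.
\bibitem[Luo et~al.(2025)]{lss} H.~Luo, S.~Senapati, and V.~Sharan. Simultaneous swap regret minimization via KL-calibration. arXiv:2502.16387, 2025.
\bibitem[Noarov(2026)]{noarov} G.~Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
\bibitem[Okoroafor(2026)]{okoroafor} P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.
\bibitem[Qiao and Valiant(2021)]{qv} M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. In \textit{STOC}, 2021.
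\bibitem[Shin et~al.(2024)]{shin} J.~Shin, A.~Ramdas, and A.~Rinaldo. E-detectors: A nonparametric framework for sequential change detection. \textit{New England Journal of Statistics in Data Science}, 2024.
\bibitem[Zhang(2026)]{zhang} Z.~Zhang. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928, 2026.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:master}}

To treat both versions together, let $\omega_t(p)$ denote $\Ind{p_t=p}$ or $\calP_t(p)$, and define counts, residuals, $\Cal_1$, and $\Cal_2$ with these weights. The total estimation error is
\[
A=\sum_{t=1}^L\sum_p\omega_t(p)\,|p-q_t|.
\]
In both cases $\E A=\sum_{t\le L}\E|p_t-q_t|$.

\textbf{The environment.}
Let $m=2^r$. Divide $[L]$ into consecutive segments $B_0,\dots,B_{m-1}$, each of length $\lfloor L/m\rfloor$ or $\lceil L/m\rceil$. For $i=\sum_{a<r}b_a2^a$ with $b_a\in\{0,1\}$, let $\rho(i)=\sum_{a<r}b_a2^{-a-1}$. Set $\epsilon=\frac14\sqrt{m/L}$, so that the hypothesis reads $\epsilon\le w/(2m)$. Given bits $\beta_0,\dots,\beta_{m-1}$, the mean on $B_i$ is
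\[
\mu_i=\tfrac12+w\rho(i)+\epsilon\beta_i\in\big[\tfrac12,\tfrac12+w\big].
\]
After round $L$ the mean stays at $\mu_{m-1}$. Every such sequence belongs to $\mathcal Q(m,wL)$.

A \textit{block of rank $j$} is a union of the segments $B_i$ with $a2^j\le i<(a+1)2^j$, for an integer $0\le a<m2^{-j}$. If $i\ne i'$ lie in the same block of rank $j$, then $\rho(i)-\rho(i')$ is a nonzero multiple of $2^{-j}$. Hence
\begin{equation}\label{eq:sep}
|\mu_i-\mu_{i'}|\ge w2^{-j}-\epsilon\ge2d_j,\qquad\text{where } d_j=w2^{-j-2}.
\end{equation}

\textbf{The estimation error is large.}
Draw the bits independently and uniformly. Fix $t\in B_i$ and all bits other than $\beta_i$. The two possible laws of $(y_1,\dots,y_{t-1})$ are product measures that differ in at most $L/m$ coordinates. For $q,q'\in[\frac12,\frac34]$ we have $\KL(q,q')\le(q-q')^2/(q'(1-q'))\le\frac{16}3(q-q')^2$. So the two laws have KL divergence at most $1/3$. By Pinsker's inequality, the two laws of $p_t$ have total variation distance at most $1/2$. The distances from any $p$ to the two candidate means sum to at least $\epsilon$, and therefore $\E|p_t-q_t|\ge\epsilon/4$. Summing over $t$, some choice of bits satisfies
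\begin{equation}\label{eq:A}
\E A\ge L\epsilon/4=\sqrt{mL}/16 .
\end{equation}
Fix that choice. On each segment,
\[
\Cal_1(B_i)\ge\sum_p\operatorname{sign}(\mu_i-p)R_{B_i}(p)=\sum_{t\in B_i}\sum_p\omega_t(p)\operatorname{sign}(q_t-p)(y_t-p).
\]
The outcome $y_t$ has mean $q_t$ and is independent of $\omega_t$, so
\begin{equation}\label{eq:leaves}
\E A\le\sum_i\E\,\Cal_1(B_i).
\end{equation}

\textbf{Cancellation costs $\ell_2$ error.}
Let $I$ be a block of rank $j\ge1$, and let $I'$ and $I''$ be the two blocks of rank $j-1$ inside it. For $G\in\{I',I''\}$, let $F_G$ be the set of values at distance at least $d_j$ from every mean on $G$. By \eqref{eq:sep}, every value belongs to $F_{I'}$ or to $F_{I''}$. Since $|a|+|b|-|a+b|\le2\min\{|a|,|b|\}$,
\begin{align*}
\Cal_1(I')+\Cal_1(I'')-\Cal_1(I)
&\le\sum_{G\in\{I',I''\}}\sum_{p\in F_G}2|R_G(p)|\\
&\le\sum_{G\in\{I',I''\}}\bigg(\frac4{d_j}\Cal_2(G)+\frac{d_j}4\sum_{t\in G}\sum_p\omega_t(p)\Ind{|p-q_t|\ge d_j}\bigg).
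\end{align*}
The second step applies $2|R|\le\frac4d\cdot\frac{R^2}n+\frac d4\,n$ to each value with positive count.

Now sum over all blocks of ranks $1,\dots,r$. The left side telescopes. The $d_j$ decrease by factors of two, so $\sum_jd_j\Ind{x\ge d_j}\le2x$ for all $x\ge0$. This gives
\[
\sum_i\Cal_1(B_i)-\Cal_1([L])\le\sum_{j=1}^r\frac4{d_j}\sum_{G\text{ of rank }j-1}\Cal_2(G)+\frac A2 .
\]
There are $m2^{1-j}$ blocks of rank $j-1$, and $m2^{1-j}\cdot4/d_j=32m/w$. Taking expectations and using \eqref{eq:leaves},
\[
\tfrac12\,\E A\le\E\,\Cal_1([L])+\frac{32mr}{w}\max_{I\subseteq[L]}\E\,\Cal_2(I).
\]
The theorem follows from \eqref{eq:A}. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}

By \eqref{eq:compare} it suffices to treat $\Cal_2$ and $\PCal_2$, and the argument is the same for both. Let $L=\max\{4,\lfloor C\rfloor\}$ and $w=\frac14$. Let $m=2^r$ be the largest power of two not exceeding
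\[
\max\Big\{1,\ \min\big\{W,\ \big(L/(4\log_2^2L)\big)^{1/3}\big\}\Big\}.
\]
Then $m^3\le L/4$ and $4m^3r^2\le L$. The sequence given by Theorem~\ref{thm:master} lies in $\mathcal Q(W,C)$: if $C\ge4$ then $wL\le C$, and if $C<4$ then $m=1$ and the sequence is constant.

Let $X=\max_{I\subseteq[L]}\E\,\Cal_2(I)$. By \eqref{eq:compare} and Jensen's inequality, $\E\,\Cal_1([L])\le\sqrt{LX}$. Therefore
\[
\sqrt{LX}+128\,mrX\ge\sqrt{mL}/32 .
\]
If $X<m/4096$, the first term is less than $\sqrt{mL}/64$, and the second is at most $m^2r/32\le\sqrt{mL}/64$. This is a contradiction, so $X\ge m/4096$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Theorem~\ref{thm:master} with $L=T$, $w=\frac14$, and $m=1$ gives a constant sequence on which
\begin{equation}\label{eq:iid}
\E\,\Cal_1([T])\ge\sqrt T/32 .
\end{equation}

\textbf{Part (i).} Let $m$ be the least power of two with $\sqrt{mT}\ge64U_1$. By \eqref{eq:iid} we have $m\ge4$, so minimality gives $\sqrt{mT}\le64\sqrt2\,U_1$. If $m^3\le T/4$, Theorem~\ref{thm:master} with $L=T$ and $w=\frac14$ gives $128\,m(\log_2T)U_2\ge\sqrt{mT}/64$. Hence
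\[
U_2\ge\frac{T}{8192\sqrt{mT}\,\log_2T}=\Omega\Big(\frac{T}{U_1\log T}\Big).
\]
If $m^3>T/4$, then $U_1=\Omega(T^{2/3})$. By \eqref{eq:compare} and Jensen's inequality $U_2\ge U_1^2/T$, so $U_1U_2\ge U_1^3/T=\Omega(T)$.

\textbf{Part (ii).} Let $w=C/(4T)$ and
\[
m_0=\Big(\frac{w\sqrt T}{2048\,\kappa\log_2T}\Big)^{2/3},\qquad\text{so that}\qquad\sqrt{m_0T}=\Big(\frac{TC}{8192\,\kappa\log_2T}\Big)^{1/3}.
\]
If $m_0<1$, the claim follows from \eqref{eq:iid}. Otherwise let $m$ be the largest power of two not exceeding $\min\{W,m_0\}$. Then $m^3\le w^2T$, and Theorem~\ref{thm:master} with $L=T$ gives a sequence in $\mathcal Q(W,C)$. Each window divides into at most $m$ windows on which this sequence is constant, so subadditivity gives $\max_I\E\,\Cal_2(I)\le\kappa m$. Moreover,
\[
\frac{32m\log_2m}{w}\cdot\kappa m\le\frac{32\sqrt m\,m_0^{3/2}\kappa\log_2T}{w}=\frac{\sqrt{mT}}{64}.
\]
Thus $\E\,\Cal_1([T])\ge\sqrt{mT}/64$. This is the claim, because $m\ge\frac12\min\{W,m_0\}$ and $m_0\ge1$. The final statement is the case $W=C=T$. \qed

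\section{Omitted Proofs in Section~\ref{sec:kl}}\label{app:kl}

\subsection{Technical Lemmas and Nice Event Construction}

On $[0,1]$ the function $\sigma$ is nonnegative, concave, and $\pi$-Lipschitz, and $\psi'=\frac\pi2\sigma$.

\begin{lemma}\label{lem:psi}
For $x,x'\in[0,1]$ and $d=|x-x'|$,
\[
\max\big\{d^2,\ \tfrac13d(\sigma(x')+d)\big\}\le|\psi(x)-\psi(x')|\le3d(\sigma(x')+d).
\]
\end{lemma}
\begin{proof}
With $c=(x+x')/2$ we have $|\psi(x)-\psi(x')|=\sin(\pi d/2)\,\sigma(c)$, and $d\le\sin(\pi d/2)\le\pi d/2$. Concavity gives $\sigma(c)\ge\sigma(x')/2$. Since $c\in[d/2,1-d/2]$, we also have $\sigma(c)\ge d$. Hence $\sigma(c)\ge(\sigma(x')+d)/3$, which completes the lower bounds. The upper bound follows from $\sigma(c)\le\sigma(x')+\pi d/2$.
\end{proof}

\begin{lemma}\label{lem:nodes}
An interval of length $\ell$ contains at most $3\ell/\lambda_k$ nodes of level $k$, and at most $12\ell/\lambda$ nodes of length at least $\lambda$. There are at most $24\sqrt T$ nodes in total. Every node $u$ satisfies $\sum_{v\subseteq u}\lambda_v^2\le12\lambda_u^2$.
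\end{lemma}
\begin{proof}
The first claim is trivial if $k=0$ or $\ell<\lambda_k$. The differences $\lambda_j-\lambda_{j+1}$ are $\frac14,\frac14,\frac18,\frac18,\dots$. The left endpoint of a node of level $k\ge1$ is a sum of some of the first $k$ differences, so it is a multiple of $\lambda_{k-1}-\lambda_k\ge\lambda_k/3$. The interval therefore contains at most $3(\ell-\lambda_k)/\lambda_k+1\le3\ell/\lambda_k$ such nodes. The remaining claims follow by summing geometric series, since $\lambda_{k+1}\le\frac34\lambda_k$ and $\lambda_K\ge\frac12T^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:cell}
Every node $v$ has $\lambda_v\le\sigma_v$. Every $q\in J_{v,s}$ satisfies $q(1-q)\le\sigma_v^2$ and $|q-z_v|\le2\lambda_v\sigma_v$. If $v$ is not a leaf, then also $s(q-z_v)\le-\lambda_v\sigma_v/6$.
\end{lemma}
\begin{proof}
Since $c_v\in[\lambda_v/2,1-\lambda_v/2]$, we have $\sigma_v\ge\sin(\pi\lambda_v/2)\ge\lambda_v$. For $x\in v$, concavity gives $\sigma(x)\le\sigma(x)+\sigma(2c_v-x)\le2\sigma_v$. So $q=\psi(x)$ satisfies $q(1-q)=\sigma(x)^2/4\le\sigma_v^2$ and $|q-z_v|\le\frac{\lambda_v}2\cdot\pi\sigma_v\le2\lambda_v\sigma_v$.

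For a non-leaf, $v\setminus v^s$ has length at most $\lambda_v/3$. It lies at the left end of $v$ if $s=+1$ and at the right end if $s=-1$, so its distance from $c_v$ is at least $\lambda_v/6$. A point $x$ with $|x-c_v|\le\lambda_v/6$ equals $\frac23c_v+\frac13x'$ for some $x'\in v$, and hence $\sigma(x)\ge\frac23\sigma_v$. Integrating $\psi'$ gives $s(z_v-q)\ge\frac\pi{18}\lambda_v\sigma_v\ge\lambda_v\sigma_v/6$.
\end{proof}

\begin{lemma}\label{lem:mix}
The distribution $P_t$ in Algorithm~\ref{alg} exists. It can be chosen with at most two support points, using $\order(K^2)$ operations.
\end{lemma}
\begin{proof}
Let $q\in J_{v,s}$ and $y\sim\Ber(q)$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ and Lemma~\ref{lem:cell} give
\[
\E[e_{v,s,\xi,\eta}(y)]\le\E\big[e^{\eta\xi(y-q)}\big]e^{-\eta^2\sigma_v^2}\le\big(1+\eta^2q(1-q)\big)e^{-\eta^2\sigma_v^2}\le1 .
\]
So each $g_v$ is nonpositive on its own cell. Order the cells of the path from left to right. If the function of the leftmost cell has slope at most $0$, it is nonpositive on $[0,1]$, and we select that node. The same applies if the function of the rightmost cell has slope at least $0$. Otherwise there are two adjacent cells, the first with positive slope and the second with nonpositive slope. Mix them so that the slope is $0$. The mixture is constant, and it is nonpositive at the common endpoint of the two cells. The computation involves $K+1$ nodes with $K+2$ statistics each.
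\end{proof}

We use the following fact twice. For $0\le V\le T$,
\begin{equation}\label{eq:eta}
\min_{\eta\in\Lambda}\Big(\eta V+\frac\iota\eta\Big)\le3\sqrt{\iota V}+2\iota .
\end{equation}
Indeed, take $\eta=1$ if $V\le\iota$. Otherwise $\sqrt{\iota/V}\in[T^{-1/2},1)$, and some $\eta\in\Lambda$ lies between $\frac12\sqrt{\iota/V}$ and $\sqrt{\iota/V}$.

The selections of a node are divided into \textit{phases}, where a phase ends with each selection that is followed by a refresh. The switch is constant during a phase.

\begin{definition}[Nice event $\calE$]\label{def:nice}
Let $\calE$ be the event that all of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item No statistic ever exceeds $e^\iota$.
\item Every phase of every node $v$ has at most $2\iota/\lambda_v^2$ selections.
\item For every window $I$, node $u$, and level $k$, let $\mathcal S$ be the set of nodes $v\subseteq u$ of level at least $k$. Then the total number of refreshes of nodes in $\mathcal S$ during $I$ is at most $\iota+2\sum_{v\in\mathcal S}\lambda_v^2\,n_I(v)$.
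\item For every window $I$ and node $v$, we have $|\sum_{t\in I}X_t|\le3\sqrt{\iota\sum_{t\in I}V_t}+2\iota$ for each of the three choices
\begin{align*}
\text{(a)}\quad X_t&=\Ind{v_t=v}(y_t-q_t), & V_t&=\Ind{v_t=v}\,q_t(1-q_t);\\
\text{(b)}\quad X_t&=(\Ind{v_t=v}-P_t(v))(y_t-z_v), & V_t&=P_t(v)(y_t-z_v)^2;\\
\text{(c)}\quad X_t&=\Ind{v_t=v}-P_t(v), & V_t&=P_t(v).
\end{align*}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:nice}
The event $\calE$ has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
There are at most $T^2$ windows and $24\sqrt T$ nodes, and $2|\Lambda|=K+2\le2T$.

(E1) Let $\Phi_t$ be the sum of all statistics after round $t$. Since $v_t$ and $y_t$ are conditionally independent,
\[
\E[\Phi_t-\Phi_{t-1}\mid\calF_{t-1}]=K+2+\E_{v\sim P_t}[g_v(q_t)]\le K+2 .
\]
So $\Phi_t+(K+2)(T-t)$ is a nonnegative supermartingale. By Ville's inequality, (E1) fails with probability at most $2T^2e^{-\iota}$.

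(E2) The length of the $i$-th phase of $v$ is dominated by a geometric variable with success probability $\lambda_v^2$. It exceeds $2\iota/\lambda_v^2$ with probability at most $e^{1-2\iota}\le e^{-\iota}$. Each node has at most $T$ phases, so (E2) fails with probability at most $24T^{3/2}e^{-\iota}$.

(E3) Let $b_t$ indicate a refresh in round $t$. Then $\E[e^{b_t}\mid\calF_{t-1},v_t]\le\exp(2\lambda_{v_t}^2)$. Hence $\exp\big(\sum_{t\in I}\Ind{v_t\in\mathcal S}(b_t-2\lambda_{v_t}^2)\big)$ has expectation at most $1$. By Markov's inequality and a union bound, (E3) fails with probability at most $48T^{7/2}e^{-\iota}$.

(E4) Condition on $(\calF_{t-1},v_t)$ in case (a), and on $(\calF_{t-1},y_t)$ in cases (b) and (c). Then $V_t\le1$ is determined, $|X_t|\le1$, and $X_t$ has mean zero and variance at most $V_t$. Thus $\exp\big(\sum_{t\in I}(\xi\eta X_t-\eta^2V_t)\big)$ has expectation at most $1$ for each $\xi\in\{\pm1\}$ and $\eta\in\Lambda$. By Markov's inequality, a union bound, and \eqref{eq:eta}, (E4) fails with probability at most $144T^{7/2}e^{-\iota}$.

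The total is at most $218T^{7/2}e^{-\iota}\le218\,\delta\,T^{-13/2}\le\delta$.
\end{proof}

All remaining arguments are deterministic on $\calE$. In particular, we may choose windows and reference values after seeing the whole run.

\subsection{Proof of Lemma~\ref{lem:residual}}

Fix a node $v$, and abbreviate $\lambda=\lambda_v$, $\sigma=\sigma_v$, and $h=\iota\sigma/\lambda\ge\iota$. For a window $I$ and a sign $s$, let $I_s$ be the set of rounds of $I$ in which $v$ is selected while its switch equals $s$. Let $n=|I_s|$.

\textbf{What the tests guarantee.}
Suppose $n\ge1$. Unrolling the update shows that at the end of $I$, the statistic $S_{v,s,\xi,\eta}$ is a sum of nonnegative terms, one of which is $\prod_{t\in I_s}e_{v,s,\xi,\eta}(y_t)$. By (E1) this product is at most $e^\iota$. Taking logarithms, dividing by $\eta$, and applying \eqref{eq:eta} with $V=n\sigma^2$, we get for both signs $\xi$
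\[
\xi\sum_{t\in I_s}(y_t-z_v)\le n\max_{q\in J_{v,s}}\xi(q-z_v)+3\sigma\sqrt{\iota n}+2\iota .
\]
This is trivial for $n=0$. With Lemma~\ref{lem:cell}, it yields
\begin{equation}\label{eq:twosided}
\Big|\sum_{t\in I_s}(y_t-z_v)\Big|\le2n\lambda\sigma+3\sigma\sqrt{\iota n}+2\iota .
\end{equation}
If $v$ is not a leaf, the choice $\xi=s$ also gives
\begin{equation}\label{eq:drift}
s\sum_{t\in I_s}(y_t-z_v)\le-\frac{n\lambda\sigma}6+3\sigma\sqrt{\iota n}+2\iota\le\frac{27}2h+2\iota\le16h,
\end{equation}
where the middle step maximizes over $n$. Adding \eqref{eq:twosided} for the two values of $s$,
\begin{equation}\label{eq:rounding}
|R_I(v)|\le2n_I(v)\lambda\sigma+6\sigma\sqrt{\iota n_I(v)}+4\iota .
\end{equation}
A leaf has $\lambda\le T^{-1/2}$, so $n_I(v)\lambda\le\sqrt{n_I(v)}$ and the lemma follows. Assume from now on that $v$ is not a leaf.

\textbf{What the switch guarantees.}
We claim that $|R_v|\le27h$ at all times. By (E2) and \eqref{eq:twosided}, during a phase $R_v$ stays within $4h+3\sqrt2\,h+2\iota\le11h$ of its value at the start of the phase. At the start of every phase, $s_vR_v\ge0$.

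Fix a sign $\xi$. During a phase with switch $-\xi$, the last two facts give $\xi R_v\le11h$. Now consider a maximal run of consecutive phases with switch $\xi$. It begins either at initialization or at the end of a phase with switch $-\xi$, so $\xi R_v\le11h$ at its start. By \eqref{eq:drift}, $\xi R_v$ increases by at most $16h$ over any initial part of the run. This proves the claim.

\textbf{Putting together.}
The claim gives $|R_I(v)|\le54h$ for every window. Also,
\[
\min\{54h,\ 2n_I(v)\lambda\sigma\}\le\sqrt{108\,h\,n_I(v)\lambda\sigma}\le11\sigma\sqrt{\iota n_I(v)}.
\]
Combining these with \eqref{eq:rounding} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

For a node $u$, let $\calV_I(u)$ be the set of nodes $v$ such that, in some round of $I$, the path contains both $u$ and $v$, and $v\subseteq u$.

\begin{lemma}\label{lem:count}
Suppose that $\calE$ holds. Fix a window $I$, a node $u$, and an absolute constant $a\ge0$. Suppose that $n_I(v)\le a\iota/\lambda_u^2+m_v$ for all nodes $v\subseteq u$, where $m_v\ge0$ and $\sum_{v\subseteq u}m_v\le M$. Then
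\[
|\calV_I(u)|=\order\big(\iota^2(1+\lambda_u^2M)^{1/3}\big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of nodes contained in $u$ that are refreshed at least once during $I$. The \textit{chain} of a node is the sequence of at most $K+1$ nodes obtained by starting at that node and following the switches as they were at the start of $I$.

Take $v\in\calV_I(u)$ and a path of some round of $I$ that contains $u$ and $v$. Consider the part of this path from $u$ up to, but excluding, $v$. If it avoids $\mathcal R$, all its switches have their initial values, and $v$ lies on the chain of $u$. Otherwise, for the same reason, $v$ lies on the chain of a child of the last node of $\mathcal R$ in this part. Therefore
\[
|\calV_I(u)|\le(K+1)(1+2|\mathcal R|).
\]
Let $Y=(1+\lambda_u^2M)^{1/3}$ and $\lambda=\lambda_u/Y$. By Lemma~\ref{lem:nodes}, $u$ contains at most $12Y$ nodes of length at least $\lambda$. By (E3) and Lemma~\ref{lem:nodes}, the number of refreshes of shorter nodes in $u$ during $I$ is at most
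\[
\iota+2\sum_{v\subseteq u:\ \lambda_v<\lambda}\lambda_v^2\Big(\frac{a\iota}{\lambda_u^2}+m_v\Big)\le\iota+24a\iota+2\lambda^2M\le(1+24a)\iota+2Y .
\]
So $|\mathcal R|=\order(\iota+Y)$. The lemma follows from $K=\order(\iota)$ and $Y\ge1$.
\end{proof}

Fix a reference point $x^\star\in[0,1]$ and let $p^\star=\psi(x^\star)$. A node $v$ is \textit{near} if its distance from $x^\star$ is less than $\lambda_v$. A \textit{gate} is a node that is not near but is a child of a near node. Near nodes of level $k$ lie in an interval of length $4\lambda_k$. By Lemma~\ref{lem:nodes}, there are at most $12(K+1)$ near nodes, and hence at most $24(K+1)$ gates. The root is near, so the first node of a path that is not near is a gate. Thus
\begin{equation}\label{eq:cover}
\calV_I\subseteq\{\text{near nodes}\}\ \cup\bigcup_{\text{gates }u}\calV_I(u).
\end{equation}
A gate $u$ has a near parent of length at most $\frac32\lambda_u$, so
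\begin{equation}\label{eq:gate}
\lambda_u\le|x-x^\star|\le3\lambda_u\qquad\text{for all }x\in u .
\end{equation}
The next lemma is a variance-sensitive window version of the usage bound of \citet{liu}.

\begin{lemma}\label{lem:usage}
Suppose that $\calE$ holds. Let $u$ be a gate, and write $D=\lambda_u$ and $\tau=\sigma(x^\star)+D$. For a window $I$ and a node $v\subseteq u$, let
\[
C_{I,v}=\sum_{t\in I:\ v_t=v}|q_t-p^\star|,\qquad H_{I,v}=\sum_{t\in I:\ v_t=v}(\theta(q_t)-x^\star)^2 .
\]
Then $\sigma_v\le10\tau$, and
\[
n_I(v)=\order\Big(\frac\iota{D^2}+\frac{C_{I,v}}{D\tau}\Big),\qquad n_I(v)=\order\Big(\frac{\iota+H_{I,v}}{D^2}\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:gate}, $\sigma_v\le\sigma(x^\star)+3\pi D\le10\tau$. By \eqref{eq:gate} and Lemma~\ref{lem:psi}, $|z_v-p^\star|\ge D\tau/3$. Write $n=n_I(v)$, and let all sums run over the rounds $t\in I$ with $v_t=v$. We have
\[
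n(z_v-p^\star)=-R_I(v)+\sum(y_t-q_t)+\sum(q_t-p^\star).
\]
The function $q(1-q)$ is $1$-Lipschitz on $[0,1]$, so $\sum q_t(1-q_t)\le n\tau^2+C_{I,v}$. Lemma~\ref{lem:residual} and (E4)(a) therefore give
\begin{equation}\label{eq:self}
nD\tau=\order\big(\tau\sqrt{\iota n}+\iota+C_{I,v}\big).
\end{equation}
Solving for $n$ and using $\tau\ge D$ proves the first bound on $n$. By Lemma~\ref{lem:psi} and Cauchy--Schwarz, $C_{I,v}\le3\tau\sqrt{nH_{I,v}}+3H_{I,v}$. Substituting into \eqref{eq:self} gives
\[
nD\tau=\order\Big(\tau\sqrt{n(\iota+H_{I,v})}+\iota+H_{I,v}\Big),
\]
which yields the second bound in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $x^\star$ attain the minimum in $H_I$. Exactly one node is selected in each round, so $\sum_{v\subseteq u}H_{I,v}\le H_I$ for each gate $u$. By Lemma~\ref{lem:usage}, we can apply Lemma~\ref{lem:count} with $M=\order(H_I/\lambda_u^2)$. This gives $|\calV_I(u)|=\order(\iota^2(1+H_I)^{1/3})$. There are $\order(\iota)$ gates and near nodes, so \eqref{eq:cover} completes the proof.
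\end{proof}

\subsection{Proofs of Theorem~\ref{thm:kl} and Corollary~\ref{cor:minimax}}

The running time follows from Lemma~\ref{lem:mix}. Suppose that $\calE$ holds, and fix a window $I$. By subadditivity we may score each node separately, even if several nodes share a forecast value. Only nodes of $\calV_I$ contribute, for the pseudo errors as well as the actual ones.

\textbf{The contribution of one node.}
Let $z=z_v$, and suppose that a count $n>0$ and its residual $R$ satisfy
\begin{equation}\label{eq:bern}
|R|=\order(\sigma_v\sqrt{\iota n}+\iota).
\end{equation}
We show that $n\,\KL(z+R/n,z)=\order(\iota^2)$. If $n\sigma_v^2\ge\iota$, then
\[
n\,\KL(z+R/n,z)\le\frac{R^2}{nz(1-z)}=\frac{4R^2}{n\sigma_v^2}=\order(\iota).
\]
Otherwise $|R|=\order(\iota)$. For $R\ge0$, convexity of $\KL(\cdot,z)$ on $[z,1]$ and the inequality $z\ln(1/z)\le1-z$ give
\[
n\,\KL(z+R/n,z)\le\frac{R}{1-z}\ln\frac1z\le R\Big(1+\ln\frac1z\Big).
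\]
The case $R<0$ is symmetric. Since $\min\{z,1-z\}\ge\sigma_v^2/4\ge\lambda_K^2/4\ge1/(16T)$, the contribution is $\order(\iota^2)$.

\textbf{Verifying \eqref{eq:bern}.}
For the actual count and residual, \eqref{eq:bern} is Lemma~\ref{lem:residual}. For the pseudo versions, let $\bar n=\sum_{t\in I}P_t(v)$ and $\bar R=\sum_{t\in I}P_t(v)(y_t-z)$. By (E4)(c), $n_I(v)=\order(\bar n+\iota)$. For $y\in\{0,1\}$ we have $(y-z)^2=z(1-z)+(1-2z)(y-z)$, so the sum of the $V_t$ in (E4)(b) is at most $\bar n\sigma_v^2+|\bar R|$. Hence
\[
|\bar R|\le|R_I(v)|+3\sqrt{\iota\big(\bar n\sigma_v^2+|\bar R|\big)}+2\iota .
\]
Applying Lemma~\ref{lem:residual} and $3\sqrt{\iota|\bar R|}\le\frac12|\bar R|+\frac92\iota$ gives \eqref{eq:bern} for $(\bar n,\bar R)$.

\textbf{Putting together.}
By Lemma~\ref{lem:sparse}, both $\KLCal(I)$ and $\PKL(I)$ are $\order(\iota^2|\calV_I|)=\order(\iota^5(1+H_I)^{1/3})$. By \eqref{eq:compare}, the same holds for $\Cal_2(I)$ and $\PCal_2(I)$. This bound is valid for all windows. Applying it to the $W_I$ stationary runs of $I$, each of which has zero deviation, and using subadditivity gives the bound $\order(\iota^5W_I)$. Together with Lemma~\ref{lem:nice}, this proves Theorem~\ref{thm:kl}.

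All forecasts lie in $[\frac1{16T},1-\frac1{16T}]$, so every error is at most $T\ln(16T)$ on every run. Taking $\delta=1/T$ therefore turns the high-probability bounds into bounds in expectation. Since $W_I\le W_{[T]}$ and $H_I\le C_I\le C_{[T]}$, this gives the upper bound in Corollary~\ref{cor:minimax}. The lower bound is Theorem~\ref{thm:lower2}. \qed

\section{Omitted Proofs in Section~\ref{sec:l1}}\label{app:l1}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Suppose that $\calE$ holds. The bound $\otil(\sqrt{W_I|I|})$ follows from Theorem~\ref{thm:kl} and \eqref{eq:compare}. For the other bound, write $L=|I|$ and $C=C_I$. Let $p^\star$ attain the minimum in $C_I$, and define near nodes and gates with respect to $x^\star=\theta(p^\star)$.

We have $\Cal_1(I)\le\sum_{v\in\calV_I}|R_I(v)|$. By \eqref{eq:cover}, it suffices to bound this sum by $\otil(\sqrt L+(LC)^{1/3})$ over the near nodes, and over $\calV_I(u)$ for each of the $\order(\iota)$ gates $u$.

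A node that is not selected in $I$ has zero residual, so Lemma~\ref{lem:residual} gives $|R_I(v)|=\order(\iota\sqrt{n_I(v)})$ for all nodes. By Cauchy--Schwarz, any $N$ nodes together contribute $\otil(\sqrt{NL})$. In particular, the near nodes contribute $\otil(\sqrt L)$. Now fix a gate $u$, and let
\[
D=\lambda_u,\qquad\tau=\sigma(x^\star)+D\in[D,2],\qquad N=|\calV_I(u)|,\qquad D_0=\max\{L^{-1/2},C/L\}.
\]

\textbf{Case 1: $D\le D_0$.} Lemma~\ref{lem:count} with $m_v=n_I(v)$ and $M=L$ gives $N=\otil((1+D_0^2L)^{1/3})$. Since $D_0^2L=\max\{1,C^2/L\}$, the contribution is
\[
\otil(\sqrt{NL})=\otil\big(\sqrt L+(LC)^{1/3}\big).
\]

\textbf{Case 2: $D>D_0$.} Let $Z=1+CD/\tau$. By Lemma~\ref{lem:usage} and $\sum_vC_{I,v}\le C$, we can apply Lemma~\ref{lem:count} with $M=\order(C/(D\tau))$. This gives $N=\otil(Z^{1/3})$. Using Lemma~\ref{lem:usage} again,
\[
\sum_{v\in\calV_I(u)}n_I(v)=\order\Big(\frac{N\iota}{D^2}+\frac{C}{D\tau}\Big)=\otil\Big(\frac Z{D^2}\Big).
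\]
Now Lemma~\ref{lem:residual}, the bound $\sigma_v\le10\tau$, and Cauchy--Schwarz give
\[
\sum_{v\in\calV_I(u)}|R_I(v)|=\otil\Big(\tau\sqrt{\frac{NZ}{D^2}}+N\Big)=\otil\Big(\frac{\tau Z^{2/3}}D\Big)=\otil\Big(\frac1D+\frac{C^{2/3}}{D^{1/3}}\Big),
\]
where the second step uses $\tau\ge D$ and the third uses $\tau\le2$. Since $D>L^{-1/2}$ and $D>C/L$, the last expression is $\otil(\sqrt L+(LC)^{1/3})$.
\end{proof}

\end{document}
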